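# The Clip in MARS: Tight Rates for Clipped Recursive Momentum under Slowly Varying Schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

The MARS optimizer clips its corrected gradient before averaging it, but the proof of its $\widetilde O(T^{-1/3})$ rate leaves the clip out. We determine what the clip costs. We consider smooth losses with stochastic gradients of norm at most $1$ and a threshold $\tau\ge2$, so ordinary gradient clipping would never act. Under the published schedule with a large time offset, MARS with any bounded preconditioner diverges with high probability on an explicit convex objective. Retuning does not recover the rate. Consider predetermined schedules, with correction scale in $[0,1]$, that vary by at most a factor of two on an interval covering a constant fraction of the run. For the identity preconditioner and $2\le\tau\le T^{1/3}$, their best worst-case average gradient norm is $\Theta((\tau T)^{-1/4})$. For MARS-AdamW with fixed threshold and stabilizer and no weight decay, it is $\Theta(T^{-1/4})$, the rate of SGD.

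## 1 Introduction

Recursive momentum, or STORM (Cutkosky & Orabona, 2019), improves the nonconvex rate of SGD from $T^{-1/4}$ to $T^{-1/3}$ up to logarithms. MARS (Yuan et al., 2025) adapts it to large models. It adds a scaled gradient difference to the stochastic gradient, clips the sum, takes a moving average, and applies a preconditioner. Its analysis, however, starts from the unclipped recursion.

The omission looks harmless when every stochastic gradient lies well below the threshold. But the gradient difference is multiplied by $\gamma\beta_1/(1-\beta_1)$ before it is clipped, and the analysis sends $\beta_1$ to one. This raises a question:

*How much of the benefit of variance reduction survives the clip?*

Our contributions are as follows.

- **Divergence.** With a bounded preconditioner, the clip can make MARS climb the objective forever. We give an explicit convex objective for the published schedule with a large offset. We also give noise-free examples for a family of power-law schedules. Both contradict the published guarantee at $\gamma_t\equiv1$.
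- **A tight rate.** For the identity preconditioner, $2\le\tau\le T^{1/3}$, and the schedules described in the abstract, the optimal rate is $\Theta((\tau T)^{-1/4})$, with no logarithmic gap. Within this class, the rate $T^{-1/3}$ requires a threshold of order $T^{1/3}$ times the gradient bound. A small or horizon-dependent $\gamma$ does not help.
- **A separation between instances of MARS.** For the same schedules, MARS-AdamW with fixed threshold and stabilizer and no weight decay has optimal rate $\Theta(T^{-1/4})$. Normalized steps keep the rate $T^{-1/3}$ at a constant threshold.

**Notations.** $\|\cdot\|$ is the Euclidean norm, and $\mathrm{Clip}(y,\tau)=y/\max\{1,\|y\|/\tau\}$. Without subscripts, $c$ and $C$ are positive constants that may change between lines.

## 2 Preliminaries

We minimize $F(x)=\mathbb E f(x,\xi)$ from i.i.d. samples. The class $\mathcal P$ consists of the problems, each with a starting point $x_1$, such that
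$$\|\nabla f(x,\xi)\|\le1,\qquad \|\nabla f(x,\xi)-\nabla f(y,\xi)\|\le\|x-y\|,\qquad F(x_1)-\inf F\le1 .$$
Performance is measured by $\mathcal E_T=\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(x_t)\|$.

A *schedule* is a predetermined sequence $\eta_t\ge0$, $\beta_{1,t}\in[0,1)$, $\gamma_t\in[0,1]$, which may depend on $T$. Put $\alpha_t=1-\beta_{1,t}$ and $b_t=\gamma_t\beta_{1,t}$. Starting from $m_0=0$ and $x_0=x_1$, MARS iterates
$$
\begin{aligned}
c_t&=\nabla f(x_t,\xi_t)+\frac{b_t}{\alpha_t}\big(\nabla f(x_t,\xi_t)-\nabla f(x_{t-1},\xi_t)\big),\qquad \tilde c_t=\mathrm{Clip}(c_t,\tau),\\
m_t&=(1-\alpha_t)m_{t-1}+\alpha_t\tilde c_t,\qquad x_{t+1}=x_t-\eta_tH_t^{-1}m_t .
\end{aligned}\tag{1}
$$
We always take $\tau\ge2$. Dividing the losses and $H_t$ by $\tau$ gives Algorithm 1 of Yuan et al., with threshold $1$ and gradients of norm at most $1/\tau$.

A preconditioner is *bounded* if $H_t$ is a continuous function of the gradients evaluated so far and $\rho I\preceq H_t\preceq RI$ for some $0<\rho\le R$. The identity is one example. Another is the *AdamW preconditioner*
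$$H_t=\operatorname{diag}(\sqrt{v_t}+\epsilon),\qquad v_t=(1-w_t)v_{t-1}+w_t\tilde c_t^{\,2},\qquad v_0=0,$$
with $\epsilon>0$ and arbitrary predetermined $w_t\in[0,1]$. Here $\rho=\epsilon$ and $R=\tau+\epsilon$. This covers MARS-AdamW without weight decay under every $\beta_2$ schedule. Its two bias corrections are absorbed into $w_t$ and $\eta_t$.

Yuan et al. (2025, Appendix B.2) analyze the schedule
$$\eta_t=(s+t)^{-1/3},\qquad \alpha_t=c_0\eta_{t-1}^2,\tag{2}$$
where $c_0$ and $s$ are sufficiently large. They assume smooth sample losses, bounded variance, and a lower bound on $H_t$. At $\gamma_t\equiv1$, their theorem for Algorithm 1 asserts
$$\frac1T\sum_{t=1}^T\mathbb E\|m_t-\nabla F(x_t)\|^2=O(T^{-2/3}\log T).\tag{3}$$

## 3 Main Results

### 3.1 Divergence of MARS

Let $\psi$ be the continuous, $1$-periodic, mean-zero function with slope $-1/40$ on $[0,19/20]$ and slope $19/40$ on $[19/20,1]$. Define a problem in $\mathcal P$ by
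$$F'(x)=\tfrac1{80}\mathrm{Clip}(x,1),\qquad f'(x,\xi)=F'(x)+\psi(x+\xi),\qquad \xi\sim\mathrm{Unif}[0,1],\qquad x_1=2.\tag{4}$$
The objective is a convex Huber function. The sample losses are nonconvex.

**Theorem 3.1.** Fix $\tau\ge2$, $c_0>0$, $\gamma_t\equiv\gamma\in(0,1]$ and $0<\rho\le R$. Run MARS on (4) with schedule (2) and any bounded preconditioner with these bounds. With probability tending to one as $s\to\infty$, we have $F(x_t)\to\infty$, and $m_t>0$ and $F'(x_t)=-1/80$ for all large $t$.

**Why the clip causes divergence.** Once the correction saturates the clip, only its sign is retained. Many small negative curvatures then outweigh a few large positive ones. The momentum keeps itself alive regardless of the true slope.

The same effect occurs without noise and for every offset.

**Theorem 3.2.** Fix $\tau\ge2$, a bounded preconditioner and $\gamma_t\equiv\gamma\in(0,1]$. Suppose that $t^a\eta_t$ and $t^{a'}\alpha_t$ have finite positive limits, where $0\le a<a'<1$. There is a noise-free one-dimensional problem in $\mathcal P$ on which, for all large $t$,
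$$F'(x_t)\ge c,\qquad m_t\le-\tau/4,\qquad F(x_t)-F(x_1)\ge c\,t^{1-a}.$$

**Remark 3.3.** Each theorem contradicts (3) for the clipped algorithm. Theorem 3.2 also applies to MARS-approx, which reuses the previous stochastic gradient, because the two versions agree without noise.

### 3.2 The Optimal Rate

**Definition 3.4.** A *stretch* is a set $J$ of consecutive steps on which $\eta_t>0$ and each of $\eta_t,\alpha_t,b_t$ is at most twice its minimum over $J$.

The next theorem assumes nothing about the schedule outside $J$.

**Theorem 3.5 (lower bound).** Use the identity or the AdamW preconditioner. Suppose that the schedule has a stretch $J$ of length $n\ge n_0$ and that $2\le\tau\le\sqrt n$. Then some one-dimensional problem in $\mathcal P$ satisfies
$$\frac1n\sum_{t\in J}\mathbb E|F'(x_t)|\ge c\,(\tau n)^{-1/4}.$$
For the identity, $c$ and $n_0$ are absolute. For AdamW, they depend only on $\tau$ and $\epsilon$.

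**Theorem 3.6 (upper bound).** Let $2\le\tau\le T^{1/3}$ and use any bounded preconditioner. There is a schedule with $\gamma_t\equiv1$, constant after its first $\lceil\sqrt{\tau T}\rceil$ steps, such that every problem in $\mathcal P$, in any dimension, satisfies
$$\mathcal E_T\le(6+5R/\rho)\,(\tau T)^{-1/4}.$$

### 3.3 Consequences for the Instantiations of MARS

Fix $\vartheta\in(0,1/2]$. Let $\mathcal E_T^\star$ be the infimum of $\sup_{\mathcal P}\mathcal E_T$ over all schedules that have a stretch of length at least $\vartheta T$ within the first $T$ steps. For suitable $\vartheta$, these include fixed power laws. They also include constant, cosine, linear and warmup-stable-decay learning rates with constant $\beta_1$ and $\gamma$. Theorems 3.5 and 3.6 give the following.

**Corollary 3.7.** For the identity preconditioner, $\mathcal E_T^\star=\Theta((\tau T)^{-1/4})$ uniformly over $2\le\tau\le T^{1/3}$. For the AdamW preconditioner with fixed $\tau$ and $\epsilon$, $\mathcal E_T^\star=\Theta(T^{-1/4})$.

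**Remark 3.8.** Suppose only that $\eta_t,\alpha_t,b_t$ are positive and monotone on the second half of the run, and vary there by a factor $T^{O(1)}$. Cutting whenever one of them crosses a power of two leaves a stretch of length $\Omega(T/\log T)$. The lower bounds then hold with a loss of $(\log T)^{3/4}$.

**MARS-Lion and normalized steps.** Normalization is not a bounded preconditioner, and it escapes the lower bound.

**Proposition 3.9.** Let $\tau\ge2$, $\gamma_t\equiv1$ and $\alpha_t\equiv\alpha=T^{-2/3}$. With the step $-\alpha m_t/\|m_t\|$ (zero if $m_t=0$), every problem in $\mathcal P$ has $\mathcal E_T\le8T^{-1/3}$. With the step $-\alpha\operatorname{sign}(m_t)/\sqrt d$ in dimension $d$, the same bound holds for the norm $\|\cdot\|_1/\sqrt d$.

## 4 Conclusion

The clip in MARS changes its convergence exponent even when all stochastic gradients lie below the threshold. For the identity preconditioner and schedules with a long stretch, the rate moves from $T^{-1/4}$ to $T^{-1/3}$ as $\tau$ grows from a constant to $T^{1/3}$.

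These are worst-case results, and they do not dispute the reported language-model experiments, where the multiplier $b_t/\alpha_t$ is only $0.475$. They do not cover weight decay, schedules without a long stretch, or a $\gamma_t$ computed from the unknown problem.

# Appendix

## A Related Work

**Variance Reduction.** SPIDER (Fang et al., 2018) and STORM attain the exponent $1/3$, which is optimal under mean-squared smoothness (Arjevani et al., 2023). Liu et al. (2025) extend MARS to matrix updates. Chayti & Jaggi (2026) analyze its scaled recursion with steps from a linear minimization oracle. Our upper bounds use the STORM error recursion, the descent inequality of Yuan et al., an initial batch as in Tran-Dinh et al. (2022), and the normalized steps of SPIDER. Their only additional ingredient is control of the clip.

**Gradient Clipping.** Koloskova et al. (2023) give tight bounds on the bias of clipped SGD. That bias requires stochastic gradients above the threshold and disappears without noise. Fang et al. (2026) show that clipping can fail under stochastic preconditioning. Liu et al. (2023) combine recursive momentum with clipping of the raw stochastic gradient. In our examples raw gradients are always below the threshold, and Theorem 3.2 needs neither noise nor preconditioning.

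**Lower Bounds for Specific Algorithms.** Drori & Shamir (2020) prove $T^{-1/4}$ lower bounds for SGD. From them and from Cartis et al. (2010) we borrow the method of prescribing gradients along a trajectory and then interpolating. We know of no earlier lower bound on the rate of recursive momentum as a function of the threshold applied to its corrected gradient.

## B Proof of Theorems

We first state three auxiliary lemmas. They concern dimension one and a stretch $J$ of length $n$. Let $\eta,\alpha,b$ be the minima of $\eta_t,\alpha_t,b_t$ on $J$, and put
$$h_t=\eta_t/H_t,\qquad h=\eta/R,\qquad \Lambda=2R/\rho,\qquad \mathcal E_J=\frac1n\sum_{t\in J}\mathbb E|F'(x_t)|.$$
Thus $h\le h_t\le\Lambda h$ on $J$. Define a speed and a response time by
$$\omega=\min\{h,\ bh+\sqrt{\alpha h}\},\qquad N'=\frac b\alpha+\frac1{\sqrt{\alpha h}}+\frac1h,\qquad N=\lceil N'+2\rceil .$$

**Lemma B.1 (slow descent).** For a bounded preconditioner and $\omega\le1$, some noise-free problem in $\mathcal P$ has $\mathcal E_J\ge c(1+\omega n)^{-1/2}$. The constant depends only on $\Lambda$.

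**Lemma B.2 (runaway).** There are $c_\star\in(0,1)$ and $c>0$, depending only on $\Lambda$, with the following property. For a bounded preconditioner, if $\tau\alpha\le c_\star\min\{b,b^2h\}$, then some noise-free problem in $\mathcal P$ has $\mathcal E_J\ge c$.

**Lemma B.3 (noise floor).** For the identity or AdamW preconditioner and $N\le n/2$, some problem in $\mathcal P$ has $\mathcal E_J\ge c/\sqrt N$. The constant is absolute for the identity and depends only on $\tau,\epsilon$ for AdamW.

### B.1 Proof of Theorem 3.1

Constants in this proof do not depend on $s$. Put $k_t=b_th_{t-1}/\alpha_t$ for $t\ge2$, and $k_1=0$. For large $s$ and $t\ge2$, the product $k_t\eta_{t-1}$ lies between two positive constants.

Since $|m_t|\le\tau$, every step is shorter than $1/20$ for large $s$. Hence, with conditional probability at least $9/10$, the function $\psi(\cdot+\xi_t)$ has slope $-1/40$ on the whole segment from $x_{t-1}$ to $x_t$. Call such a sample *gentle*.

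We claim that
$$\mathbb E[\tilde c_t\mid\xi_1,\dots,\xi_{t-1}]\ge1/80\tag{5}$$
in each of two situations.

(i) *$k_tm_{t-1}\ge160\tau$.* A gentle sample has $f''\le-1/80$ on the segment. Its correction is at least $2\tau$, so $\tilde c_t=\tau$. The conditional mean is at least $0.8\tau$.

(ii) *$x_{t-1},x_t\ge1$ and $k_tm_{t-1}\ge-1$.* Here $c_t$ has conditional mean $1/80$. If no sample gives $c_t>\tau$, then $\tilde c_t\ge c_t$ and (5) holds. Otherwise, since $|f'|\le1/40$ and $|f''|\le1$, we must have $m_{t-1}>0$. The correction is then largest for gentle samples, where it equals $k_tm_{t-1}/40$, and this value must be at least $\tau-1/40$. The conditional mean is therefore at least $0.9(\tau-1/20)-0.1\tau>1/80$.

Write $m_t=\sum_{i\le t}W_{t,i}\tilde c_i$, where $W_{t,i}=\alpha_i\prod_{i<j\le t}(1-\alpha_j)$. The total weight satisfies
$$A_t:=\sum_iW_{t,i}\ge1-(1-\alpha_t)^t\ge\tfrac12\min\{1,t\alpha_t\}.$$
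For large $s$ we have $1/\alpha_{i+1}-1/\alpha_i\le1$. The weights then increase in $i$, so $\sum_iW_{t,i}^2\le\alpha_tA_t$.

Let $Z_t$ be the same weighted sum with each $\tilde c_i$ centered at its conditional mean. Azuma's inequality gives
$$\mathbb P(Z_t<-A_t/160)\le e^{-cA_t/\alpha_t}\le e^{-ct^{2/3}}.$$
Given $\delta>0$, choose $t_1$ independent of $s$ such that, with probability at least $1-\delta$, we have $Z_t\ge-A_t/160$ for all $t\ge t_1$.

Let $t_2=\lceil Ks^{1/3}\rceil$. For a large constant $K$, all large $s$, and all $t\ge t_2$,
$$k_{t+1}A_t/160\ge c\min\{1/\eta_t,\ t\eta_t\}\ge160\tau .$$
We also have the deterministic bound $|m_t|\le\tau t\alpha_1\le Cts^{-2/3}$. For large $s$ it gives $k_{t+1}|m_t|\le1$ for $t<t_1$. It also bounds the distance travelled by time $t_2$ by $O(t_2^2/s)=o(1)$, so $x_t\ge1$ for $t\le t_2$.

On the event above, (5) now follows for all $t$ by induction. If it holds before step $t$, then $m_{t-1}\ge A_{t-1}/160$ whenever $t-1\ge t_1$. Thus (ii) applies if $t\le t_2$, and (i) applies if $t>t_2$.

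Hence $m_t\ge1/320$ for all large $t$. Since $\sum_t\eta_t/R=\infty$, we get $x_t\to-\infty$. ∎

### B.2 Proof of Theorem 3.2

For large $t_0$, the interval $[t_0,2t_0]$ is a stretch satisfying the hypothesis of Lemma B.2, because $\alpha_t\to0$ and $\alpha_t/\eta_t\to0$. Run the construction of Section C.3 on it. By the last paragraph of that section, it reaches a cycle with $U_j=-g$ and $P_j\ge\tau/4$ within $O(1/\alpha+1/h)=o(t_0)$ steps.

Continue the cycles forever, now recomputing $\alpha,b,h$ and the increment $r$ on the $18$ time indices of each cycle. These indices again form a stretch satisfying the hypothesis, so $32r\le h\tau/4$ and $16r\le g/2$. By (9), every cycle is admissible and keeps $-m_t\ge\tau/4$ and $F'(x_t)\in[g/2,g]$.

These cycles cost nothing in (7), so the resulting problem is in $\mathcal P$. Between their iterates the interpolant has $F'\ge g/2$. Each step therefore increases $F$ by at least $g\tau\eta_t/(8R)$. Summing gives the claim. ∎

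### B.3 Proof of Theorem 3.5

Put $N_0=\sqrt{\tau n}$. For large $n$ we have $\tau n^{1/4}\le N_0\le n/2$. If $N\le N_0$, Lemma B.3 gives the result. Assume from now on that $N>N_0$, so that $N'\ge N_0/2$.

Suppose first that $\tau\alpha\le c_\star b^2h$. Then $b^2h\ge\alpha$ and $b\le1$, so $b/\alpha$ is the largest of the three terms of $N'$. Hence $b/\alpha\ge N_0/6\ge\tau/c_\star$ for large $n$. Lemma B.2 gives $\mathcal E_J\ge c$.

Otherwise $z=b\sqrt{h/\alpha}$ satisfies $z^2<\tau/c_\star$. Since
$$\omega=\min\{h,\ (1+z)\sqrt{\alpha h}\},\qquad N'=\frac{1+z}{\sqrt{\alpha h}}+\frac1h,$$
we have $\omega N'\le(1+z)^2+1\le C\tau$. Therefore $\omega\le C\sqrt{\tau/n}\le1$ for large $n$. Lemma B.1 gives $\mathcal E_J\ge c(\tau n)^{-1/4}$. ∎

### B.4 Proof of Theorem 3.6

Let $\alpha=(\tau T)^{-1/2}$, $\theta=\tau\alpha/8$ and $T_0=\lceil1/\alpha\rceil$. Then
$$\tau^2\alpha\le1,\qquad \alpha T\ge\tau\ge2,\qquad \theta\alpha T=1/8.$$
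Take $\alpha_t=1/t$ for $t\le T_0$ and $\alpha_t=\alpha$ afterwards. Take $\eta_t=0$ for $t<T_0$ and $\eta_t=\rho\theta$ for $t\ge T_0$.

**The run without the clip.** Put $e_t=m_t-\nabla F(x_t)$ and $z_t=x_{t+1}-x_t$. Since $m_{T_0}$ averages $T_0$ samples at $x_1$, we have $\mathbb E\|e_{T_0}\|^2\le\alpha$. For $t>T_0$,
$$e_t=(1-\alpha)e_{t-1}+\alpha\big(\nabla f(x_t,\xi_t)-\nabla F(x_t)\big)+(1-\alpha)D_t.\tag{6}$$
Here $D_t$ is the conditionally centered gradient difference, and $\mathbb E\|D_t\|^2\le\mathbb E\|z_{t-1}\|^2$. Thus
$$\mathbb E\|e_t\|^2\le(1-\alpha)\mathbb E\|e_{t-1}\|^2+2\alpha^2+2\mathbb E\|z_{t-1}\|^2.$$
Since $\langle m_t,z_t\rangle\le-\|z_t\|^2/\theta$ and $\theta\le1/2$, smoothness and Young's inequality give
$$F(x_{t+1})\le F(x_t)-\|z_t\|^2/(2\theta)+\theta\|e_t\|^2.$$

Let $E$ and $S$ be the sums of $\mathbb E\|e_t\|^2$ and $\mathbb E\|z_t\|^2$ over $T_0\le t\le T$. The last two inequalities yield
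$$E\le1+2\alpha T+2S/\alpha,\qquad S\le2\theta+2\theta^2E.$$
As $4\theta^2/\alpha\le1/16$, it follows that $E\le4\alpha T$ and $S\le3\theta$.

Finally, $\|m_t\|\le R\|z_t\|/(\rho\theta)$ gives $\sum_{t=T_0}^T\mathbb E\|m_t\|^2\le24(R/\rho)^2\alpha T$. By Cauchy–Schwarz, the steps $t\ge T_0$ contribute at most $(2+5R/\rho)\sqrt\alpha$ to $\mathcal E_T$. The earlier steps contribute at most $T_0/T\le2\tau\alpha\le2\sqrt\alpha$.

**Restoring the clip.** By Doob's inequality, all partial sums of the $D_t$ have norm at most $1/2$, except with probability $4S\le2\sqrt\alpha$.

Unrolling (6) writes $e_t$ as a convex combination of vectors of norm at most $2$, plus a geometrically weighted sum of the $D_i$. On the good event, summation by parts bounds the latter by $1$. Hence $\|m_t\|\le4$, $\|z_t\|\le4\theta$, and $\|c_{t+1}\|\le1+4\theta/\alpha\le\tau$.

So the clipped and unclipped runs coincide on this event. Its complement contributes at most $2\sqrt\alpha$, because $\|\nabla F\|\le1$. ∎

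### B.5 Proof of Proposition 3.9

Steps have length at most $\alpha$, so $\|c_t\|\le2$ and the clip never acts. Equation (6) holds from $t=1$, with $\|e_0\|\le1$, and its martingale increments have second moment at most $4\alpha^2$. Thus $\mathbb E\|e_t\|\le(1-\alpha)^t+2\sqrt\alpha$.

Let $\|\cdot\|_*$ be the norm in the statement, so $\|\cdot\|_*\le\|\cdot\|$. Smoothness gives
$$\alpha\|\nabla F(x_t)\|_*\le F(x_t)-F(x_{t+1})+2\alpha\|e_t\|+\alpha^2/2.$$
Averaging yields the bound $3/(\alpha T)+4\sqrt\alpha+\alpha/2\le8T^{-1/3}$. ∎

## C Proof of Auxiliary Lemmas

### C.1 Lemma C.1 and Proof

For a noise-free problem on the line, write $u_t=-F'(x_t)$ and $p_t=-m_t$. Then $|p_t|\le\tau$, and (1) becomes
$$p_t=(1-\alpha_t)p_{t-1}+\alpha_t\mathrm{Clip}\Big(u_t+\frac{b_t}{\alpha_t}(u_t-u_{t-1}),\tau\Big),\qquad \ell_t:=x_{t+1}-x_t=h_tp_t .$$
While the iterates move to the right, we can choose the slopes as we go.

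**Lemma C.1.** Fix a schedule, a bounded preconditioner, a time $t_0$ and $g\in(0,1/3]$.

1. There is $x_1\in(0,g]$ such that the run on $-x^2/2$ has $x_1\le\dots\le x_{t_0}=g$ and $0<p_{t_0}\le g$.
2. Continue this run, for finitely or infinitely many steps, with prescribed values $u_t\in[-g,3g]$. Suppose they are *admissible*, meaning that $p_t\ge0$ and $|u_{t+1}-u_t|\le\ell_t$. Then the whole run is the run of MARS on a $1$-smooth $F$ with $|F'|\le1$, and
$$F(x_1)-\inf F\le5g^2+\sum_{t\ge t_0}\bar u_t\min\{\ell_t,\bar u_t\},\qquad \bar u_t=\max\{u_t,u_{t+1},0\}.\tag{7}$$
The sum runs over the steps between prescribed values.

We call the summand in (7) the *cost* of step $t$.

*Proof.* On $-x^2/2$ with $x_1\ge0$, induction shows that $p_t\ge0$ and that $u_t=x_t$ is nondecreasing. Since $b_t\le1-\alpha_t$, it also shows
$$p_t\le(1-\alpha_t)u_{t-1}+\alpha_tu_t+(1-\alpha_t)(u_t-u_{t-1})=u_t.$$
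The point $x_{t_0}$ depends continuously on $x_1$. It equals $0$ at $x_1=0$ and is at least $g$ at $x_1=g$. Choose $x_1$ with $x_{t_0}=g$. Then $p_{t_0}>0$ because $\alpha_{t_0}g>0$.

For the second part, let $F'=-u$, where $u(x)=\max\{x,0\}$ for $x\le g$ and
$$u(x)=\max\Big\{-1,\ \sup_{t\ge t_0}\big(u_t-|x-x_t|\big)\Big\}\qquad\text{for }x\ge g.$$
Admissibility gives $|u_t-u_i|\le|x_t-x_i|$ for all $t,i\ge t_0$. So $u$ is $1$-Lipschitz and $u(x_t)=u_t$.

On $[x_t,x_{t+1}]$ the supremum is attained at index $t$ or $t+1$. The integral of $u_+$ over this interval is therefore at most $\bar u_t\ell_t$ and at most $\bar u_t^2$. The interval $[0,g]$ contributes $g^2/2$, and the region beyond all the iterates contributes at most $9g^2/2$. Since $u\ge0$ to the left of $x_1$, we have $F(x_1)-\inf F\le\int u_+$. This proves (7). ∎

In the next two proofs, $t_0$ is the first step of $J$, and the construction stops when $J$ ends.

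### C.2 Proof of Lemma B.1

Put $k=\omega/h=\min\{1,b+\sqrt{\alpha/h}\}$. For every $g\le1/3$, we construct admissible slopes with $\mathcal E_J\ge g/8$ and total cost at most $C\Lambda g^2(1+\omega n)$. Taking $g=c(1+\omega n)^{-1/2}$ then proves the lemma.

If $k\ge1/40$, keep $u_t=g$. Then $0<p_t\le g$, and each step costs at most $\Lambda hg^2\le40\Lambda\omega g^2$.

Now let $k<1/40$, so that $b\le k$ and $\alpha\le k\omega$. We switch the slope between $g$ and $-g$ to keep the momentum near $P=16kg$. Note that $5P<2g$.

Divide time into blocks, each starting with slope $\pm g$. If a block starts with momentum $p$, put $Q=\max\{p,2P\}$ and give the block
$$B=\lceil4g/(hQ)\rceil\le2/\omega$$
steps. Its target slope is $-g$ if $p\ge3P$, and $g$ otherwise. Move $u_t$ to the target in $B$ equal increments.

As long as $|p_t|\le2g$, the total variation of the momentum within a block is at most
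$$\sum_t\big[\alpha_t(|p_{t-1}|+g)+b_t|u_t-u_{t-1}|\big]\le6\alpha gB+4bg\le P.\tag{8}$$
We show by induction that $0<p_t\le2g$ throughout, that a block starting at slope $-g$ has $p\ge2P$, and that a block other than the first starting at slope $g$ has $p\le4P$. Apply (8) step by step to the four types of block.

- *From $g$ to $g$.* Here $p<3P$, and the momentum stays in $(0,4P]$.
- *From $-g$ to $g$.* Here $2P\le p<3P$, and it stays in $[p/2,4P]$.
- *From $g$ to $-g$.* Here $p\ge3P$, and it stays in $[p-P,p+P]$. The upper end is at most $5P$, or at most $g+P$ in the first block.
- *From $-g$ to $-g$.* Here $p\ge3P$, and it decreases but stays at least $2P$.

This closes the induction. In blocks where the slope changes, $p_t\ge Q/2$, so $\ell_t\ge hQ/2\ge2g/B$. The slopes are therefore admissible.

Blocks of the last type cost nothing. In every other block except the first, a step costs at most $5\Lambda hPg=80\Lambda\omega g^2$. The first block costs at most $g^2$ if $B=1$. If $B>1$, then $B\le8g/(hQ)$ and $p_t\le3Q/2$, so it costs at most $12\Lambda g^2$.

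Finally, $|u_t|\ge g/2$ during the first quarter of every block. Hence $\mathcal E_J\ge g/8$. ∎

### C.3 Proof of Lemma B.2

Let $g\le1/3$ be a small constant depending on $\Lambda$. Put $c_\star=g/300$ and $r=4\tau\alpha/b$. The hypothesis gives
$$r\le4c_\star\min\{1,bh\},\qquad 16r\le g/2,\qquad \alpha\le1/16.$$
Start from Lemma C.1, with $u_{t_0}=g$.

**Phase 1: gaining speed.** While $hp_{t-1}<32r$, set $u_t=u_{t-1}+hp_{t-1}/512$. We claim that $g\le u_t\le2g$ and $p_t\ge b(u_t-g)$ throughout this phase.

If the claim holds at time $t-1$, then
$$u_t-g\le\frac{32r}{bh}+\frac r{16}\le129c_\star\le g.$$
The correction is at most $(2b/\alpha)(r/16)=\tau/2$, so the clip does not act. Therefore
$$p_t=(1-\alpha_t)p_{t-1}+\alpha_tu_t+b_t(u_t-u_{t-1})\ge b(u_t-g),$$
which proves the claim. The phase is admissible, covers a distance of at most $512\Lambda g$, and costs at most $1024\Lambda g^2$.

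**Phase 2: saturating the clip.** Use cycles of $17$ steps. Let $U_j$ and $p^{(j)}$ be the slope and momentum at the start of cycle $j$, and put $P_j=\min\{p^{(j)},\tau/2\}$. In each of the first $16$ steps, raise the slope by $r$. In the last step, lower it to
$$U_{j+1}=\max\{U_j-hP_j/2,\ -g\}.$$
All slopes stay in $[-g,3g]$.

At each rise, the argument of the clip is at least $-1+br/(2\alpha)\ge\tau$. So the momentum does not decrease, and $\tau-p_t$ is multiplied by at most $1-\alpha$. The last step lowers the momentum by at most $4\tau\alpha$. Since $(1-\alpha)^{16}\le1-8\alpha$,
$$p^{(j+1)}\ge(1-8\alpha)p^{(j)}+8\alpha\cdot\frac\tau2.\tag{9}$$
Thus $P_j$ is nondecreasing, and $hP_j\ge hP_1\ge32r$. Every step of cycle $j$ has length at least $hP_j$, while the slope changes by at most $16r+hP_j/2\le hP_j$. The slopes are admissible.

**Cost.** Cycles with $U_j=-g$ have only negative slopes and cost nothing. The first cycle, and the cycle that first reaches $-g$, each cost at most $17\cdot9g^2$.

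In each remaining cycle, (9) gives $P_j\ge4\tau\alpha$, so $p_t\le2P_j+32\tau\alpha\le10P_j$. Over these cycles,
$$\sum_jhP_j=2\sum_j(U_j-U_{j+1})\le6g.$$
Together they cost at most $17\cdot3g\cdot10\Lambda\cdot6g$. The right side of (7) is therefore at most $C\Lambda g^2$, which is at most $1$ for small $g$.

**Size of the gradient.** Assign to each cycle its starting time and the times of its $16$ rises. Then $|u_t|\ge g/2$ in Phase 1, in cycles with $U_j\ge g/2$, and in cycles with $U_j=-g$.

Since $U_1\ge g$, the cycles with $U_j\ge g/2$ are the first $j_0$ cycles, for some $j_0\ge1$. The decrements $hP_j/2$ are nondecreasing, so in any later cycle they are at least $g/(2j_0)$. Hence at most $3j_0$ cycles have $-g<U_j<g/2$. At least a quarter of the times in $J$ thus have $|u_t|\ge g/2$, and $\mathcal E_J\ge g/8$. ∎

**Duration (used in Section B.2).** In Phase 1, $p_t\ge g(1-(1-\alpha)^{t-t_0})$, while $32r/h\le g/2$. So this phase lasts at most $\lceil1/\alpha\rceil$ steps. By (9), $P_j\ge\tau/4$ after $\lceil1/\alpha\rceil$ cycles. After at most $\lceil4/h\rceil$ further cycles, $U_j=-g$.

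### C.4 Proof of Lemma B.3

For a small constant $\kappa$, set
$$M=\min\{N,1/\alpha\},\qquad V=\alpha M\sqrt N,\qquad \mu=\frac{\kappa}{h\alpha MN},\qquad \delta=\frac{\kappa^2}{\sqrt N}.$$
The definition of $N$, together with $b\le1$, gives
$$\mu\le\kappa,\qquad b\mu hM\le\kappa M/N,\qquad \delta/\mu=\kappa hV.\tag{10}$$
Take $F'(x)=\mathrm{Clip}(\mu x,\delta)$ and $f(x,\xi)=F(x)+\xi x/2$, where $\xi$ is a uniform sign, and start at the origin. This problem is in $\mathcal P$.

Fix $N+1$ consecutive times in $J$, relabel them $0,\dots,N$, and condition on the history through time $0$. We will show that
$$\mathbb P\big(|x_N-x_0|\ge2\delta/\mu\big)\ge1/16.\tag{11}$$
On this event, $|F'|=\delta$ at $x_0$ or at $x_N$. There are at least $n/2$ such pairs of times in $J$, and each time belongs to at most two of them. So (11) implies $\mathcal E_J\ge\delta/64$, as required.

**Decomposing the momentum.** Put $y_t=\tilde c_t-\xi_t/2$. The clip is $1$-Lipschitz and fixes $\xi_t/2$, so
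$$|y_t|\le\delta+(b_t/\alpha_t)\,\mu\Lambda h\,|m_{t-1}|.\tag{12}$$
Write $m_t=\pi_tm_0+\nu_t+q_t$, where $\pi_t=\prod_{i=1}^t(1-\alpha_i)$. Here $\nu_t$ and $q_t$ are the moving averages of $\xi_i/2$ and $y_i$, both started from zero. With sums over $0\le t<N$, define
$$A=\sum\pi_t|m_0|,\qquad Y=\sqrt{M/N}\sum|\nu_t|,\qquad S=\sum|m_t|.$$
Since $\mathbb E\nu_t^2\le\alpha^2M$, we have $\mathbb EY\le V$. By (10) and (12),
$$\sum|q_t|\le M\sum_{t=1}^{N-1}\alpha_t|y_t|\le2\kappa^2V+2\Lambda\kappa(M/N)S.$$
For small $\kappa$, the last term can be absorbed into $S\le A+\sum|\nu_t|+\sum|q_t|$. This gives
$$\sqrt{M/N}\,S\le2(A+Y+V),\qquad \sum|q_t|\le C\kappa(A+Y+V).\tag{13}$$

**Freezing the preconditioner.** We seek numbers $h_t^\circ\in[h,\Lambda h]$, determined by the history through time $0$, such that
$$|h_t-h_t^\circ|\le C\kappa h\sqrt{M/N}.\tag{14}$$
For the identity, take $h_t^\circ=h_t$.

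For AdamW, note that $|m_t-m_0|\le4\tau\alpha N$. If $|m_0|\ge8\tau\alpha N$, the momentum keeps its sign and $|x_N-x_0|\ge4\tau\alpha N^2h\ge hV$. This already proves (11).

Otherwise $|m_t|\le\min\{\tau,12\tau\alpha N\}\le12\tau\alpha M$. Then (10) and (12) give
$$|y_t|\le\delta+24\Lambda\tau\kappa M/N\le C\kappa\sqrt{M/N}.$$
Let $v_t^\circ$ follow the recursion for $v_t$ from time $0$, with $\tilde c_t^{\,2}$ replaced by $1/4$. The triangle inequality in weighted $\ell_2$ gives $|\sqrt{v_t}-\sqrt{v_t^\circ}|\le\max_i|y_i|$. Hence $h_t^\circ=\eta_t/(\sqrt{v_t^\circ}+\epsilon)$ satisfies (14).

**Anti-concentration.** By (13) and (14),
$$x_0-x_N=\sum h_tm_t=m_0\sum h_t^\circ\pi_t+Z+\mathrm{Err},$$
where $Z=\sum h_t^\circ\nu_t$ and $|\mathrm{Err}|\le C\kappa h(A+Y+V)$.

The variable $Z$ is a linear combination of independent signs. For $1\le i\le N/2$, the coefficient of $\xi_i$ is at least
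$$\frac{\alpha h}2\sum_{j=0}^{N-1-i}(1-2\alpha j)_+\ge\frac{\alpha hM}{16},$$
because at least $M/4$ of the terms are at least $1/2$. Thus $\mathbb EZ^2\ge(hV/32)^2$.

Since $\mathbb EZ^4\le3(\mathbb EZ^2)^2$, the Paley–Zygmund inequality gives $\mathbb P(|Z|\ge hV/64)\ge3/16$. By symmetry, this holds together with $Zm_0\ge0$ with probability at least $3/32$. By Markov's inequality, $Y\le32V$ except with probability $1/32$.

So with probability at least $1/16$,
$$|x_N-x_0|\ge hA+hV/64-C\kappa h(A+33V)\ge2\kappa hV=2\delta/\mu,$$
provided $\kappa$ is small enough. This proves (11). ∎
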